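\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\setlist[enumerate]{label=\textup{(\roman*)}}
\algrenewcommand{\algorithmiccomment}[1]{\hfill[#1]}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathcal{S}_\phi}
\newcommand{\Sbeta}{\mathcal{S}_\beta}
\newcommand{\Sadd}{\mathcal{S}_\phi^{\mathrm{ADD}}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\title{Tight Dimension-Free Complexity of Reduced-Space Algorithms\\
for $\ell_1$-Regularized Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case cost of the iterations in which the reduced-space algorithm FaRSA sets variables to zero. Such iterations are usually bounded by counting, which puts the dimension $n$ into the complexity. Our findings are that: $(i)$ with the published line search the factor $n$ is real, since exact Newton steps can need $\Omega(n\log(1/\epsilon))$ iterations on LASSO problems of bounded condition number; $(ii)$ with Wolfe conditions along the projected path the factor disappears, and directions within an angle $\theta$ of steepest descent need $O(\epsilon^{-2}\sec^3\theta)$ iterations, with corresponding rates under convexity; $(iii)$ the exponent three, which is one more than in smooth optimization, cannot be lowered by any monotone line search; and $(iv)$ with Newton directions on strongly convex problems of condition number $\kappa$, the best dimension-free bound on the number of reduced-space iterations is $\Theta(\kappa^{5/2}\log(1/\epsilon))$. The upper bounds use neither an active-set tolerance nor a proximal gradient safeguard.
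\end{abstract}

\noindent\textbf{Key words.} sparse optimization, active-set methods, reduced-space methods, two-metric projection, line search, worst-case complexity

\smallskip
\noindent\textbf{AMS subject classifications.} 90C25, 90C30, 90C60, 49M15, 65K05

\section{Introduction}

This paper gives matching upper and lower complexity bounds for reduced-space line search methods applied to
\begin{equation}\label{prob}
 \min_{x\in\R^n}\ F(x):=f(x)+\lambda\|x\|_1,
\end{equation}
where $f$ has a Lipschitz continuous gradient and $\lambda>0$. Such a method computes a Newton-type direction in the nonzero variables and follows it, holding at zero each variable that reaches zero.

The algorithm FaRSA of Chen, Curtis, and Robinson~\cite{CCR} does this without the customary precautions. Variables that are almost zero remain in the Newton system, and the Newton step is not compared with a proximal gradient (ISTA) step. A tiny variable can therefore cut a step short, so that the iteration achieves nothing beyond making that variable zero. The iterations that create zeros form the set called $\Sadd$ in~\cite{CCR}, and they are controlled there by the observation that at most $n$ of them occur between two enlargements of the support. We ask what these iterations really cost. Does their number have to grow with $n$, and if not, what takes the place of $n$?

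\subsection{Literature review and key contributions}

The smooth unconstrained case is the point of comparison. If every direction is within an angle $\theta$ of steepest descent, Zoutendijk's argument~\cite[Theorem~3.2]{NW} shows that a Wolfe search needs $O(\epsilon^{-2}\sec^2\theta)$ iterations to bring the gradient norm below $\epsilon$. For a strongly convex function with condition number $\kappa$, the count is $O(\kappa\sec^2\theta\log(1/\epsilon))$, and this is tight even for exact searches~\cite{dKGT}. For Newton directions it becomes $O(\kappa^2\log(1/\epsilon))$.

Projection breaks this argument, and the known remedies are of two types. The first changes the step. Bertsekas~\cite{Ber} separates nearly active variables from the Newton system, as do~\cite{FGWZ,XW} and the group-sparse successor of FaRSA~\cite{CDR}. Wu and Xie~\cite{WX} report an $O(\epsilon^{-3})$ bound for Bertsekas's method, and obtain $O(\epsilon^{-2})$ after rescaling the direction by the distance to the boundary. The methods in~\cite{DS,KNOW} resort to projected or proximal gradient steps and inherit their rates. The second remedy keeps the step and counts the blocked iterations. It is used for FaRSA, whose local convergence is treated in~\cite{CCR2}, and it leads to the $O(n\epsilon^{-2})$ bound of Birgin, Grapiglia, and Marcondes~\cite{BGM} for an active-set Newton method with bound constraints. For unmodified Newton-type directions, we know of no published dimension-free bound, and of no proof that the factor $n$ is attained.

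The contributions of this paper are the following.
\begin{enumerate}
\item We prove dimension-free bounds for FaRSA with a Wolfe search along the projected path, for nonconvex, convex, and strongly convex $f$ (Theorem~\ref{thm:upper}). In each case the leading term is the smooth one with $\sec^2\theta$ replaced by $\sec^3\theta$. The proof also covers two-metric projection with zero active-set tolerance.
\item We construct LASSO problems on which every monotone line search, including an exact or randomized one, pays the factor $\sec^3\theta$ (Theorem~\ref{thm:lower}). All three leading terms are thus optimal.
\item For the functions and directions considered in~\cite{CCR}, a backtracking search that tests one suitably chosen breakpoint needs $O(\kappa^{5/2}\log(1/\epsilon))$ reduced-space iterations (Theorem~\ref{thm:newton}). No deterministic monotone search has a better dimension-free bound, even with exact Newton directions (Theorem~\ref{thm:newton-lower}).
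\item We show that the line search of~\cite{CCR} has no dimension-free bound. Started at the origin with exact Newton directions, it can take $\Omega(n\log(1/\epsilon))$ iterations on LASSO problems of bounded condition number (Theorem~\ref{thm:n}).
\end{enumerate}

Several ingredients come from earlier work. Wolfe-type conditions on a projected path, stated with one-sided derivatives, were developed by Ferry, Gill, Wong, and Zhang~\cite{FGWZ}. The danger that a nearly active variable forces short steps is the motivation for the tolerance in~\cite{Ber}. Slowing Newton's method by prescribing the Hessian at its iterates follows Cartis, Gould, and Toint~\cite{CGT}. The main new ingredient is a potential function: the part of the gradient that pushes nonzero variables toward zero. A blocked step uses up some of this potential, and only a decrease in $F$ can restore it.

\subsection{Notation}

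We write $[v]_i$ for a component of a vector, $[v]_{\B}$ for a subvector, $\|\cdot\|$ for the Euclidean or spectral norm, and $\one$ for a vector of ones. The function $\sgn$ acts componentwise with $\sgn(0)=0$, and $(a)_+:=\max\{a,0\}$. The right derivative of $\psi$ is $\psi'_+$. We call~\eqref{prob} a LASSO problem when $f$ is a strictly convex quadratic.

\section{The Algorithmic Framework}\label{sec:alg}

The optimality measures of FaRSA are the two parts of the vector $r(x)$ given by
\[
 [r(x)]_i:=\operatorname{median}\{[\nabla f(x)]_i-\lambda,\ [x]_i,\ [\nabla f(x)]_i+\lambda\}.
\]
Namely, $r(x)=\beta(x)+\phi(x)$, where $\beta(x)$ is supported on the zero components of $x$ and $\phi(x)$ on the nonzero ones. The vector $-r(x)$ is the unit ISTA step, so these definitions agree with those in~\cite{CCR} by the appendix of that paper. Our potential is the norm of the vector $u(x)$ defined by
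\[
 [u(x)]_i:=\begin{cases}\big(\sgn([x]_i)[\nabla f(x)]_i+\lambda\big)_+&\text{if }[x]_i\ne0,\\ 0&\text{if }[x]_i=0.\end{cases}
\]
Note that $u(0)=0$. The next lemma relates these vectors to the objective.

\begin{lemma}\label{lem:gap}
Let $v:=\nabla f(x)+\lambda\sgn(x)$. Then $|[r(x)]_i|\le|[v]_i|$ whenever $[x]_i\neq0$. If $f$ is convex, then
\[
 F(x)-F(z)\le\|r(x)\|\big(\|x-z\|+\|u(x)\|\big)\quad\text{for all }z\in\R^n.
\]
\end{lemma}
\begin{proof}
Write $r=r(x)$ and let $[x]_i\ne0$. By the definition of the median, either $[r]_i=[v]_i$, or the numbers $[x]_i,[r]_i,[v]_i$ have the same sign and $|[x]_i|\le|[r]_i|\le|[v]_i|=[u(x)]_i$. This proves the first claim, and also that $[x]_i[v-r]_i\le|[r]_i|\,[u(x)]_i$. Since $\|r-\nabla f(x)\|_\infty\le\lambda$, we have $\lambda\|z\|_1\ge(r-\nabla f(x))^Tz$. Convexity then gives
\[
 F(x)-F(z)\le\nabla f(x)^T(x-z)+\lambda\|x\|_1-(r-\nabla f(x))^Tz=r^T(x-z)+x^T(v-r),
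\]
and the Cauchy--Schwarz inequality completes the proof.
\end{proof}

Algorithm~\ref{alg:main} has two variants. The \emph{FaRSA variant} is the method of~\cite{CCR} with the full index sets used in its implementation, and with the direction and step size left open. The \emph{orthant variant} releases zero variables within the Newton-type step, in the manner of~\cite{AG,BCNO}, so all of its iterations lie in $\Sp$. Given a sign vector $\sigma_k$ and a direction $d_k$, both variants search along the projected path
\[
 [y_k(t)]_i:=[\sigma_k]_i\big([\sigma_k]_i[x_k+td_k]_i\big)_+,\qquad \psi_k(t):=F(y_k(t)).
\]

\begin{algorithm}[ht]
\caption{Reduced-space framework for problem~\eqref{prob}.}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0$, $\xi\in(0,1)$, $\eta\in(0,1/2]$, $\gamma>0$, $\theta\in[0,\pi/2)$, and $\epsilon\ge0$.
\For{$k=0,1,2,\dots$}
 \If{$\max\{\|\beta(x_k)\|,\|\phi(x_k)\|\}\le\epsilon$} \textbf{return} $x_k$.
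 \EndIf
 \If{the variant is FaRSA and $\|\beta(x_k)\|>\gamma\|\phi(x_k)\|$}\Comment{$k\in\Sbeta$}
  \State Take the first $t_k\in\{1,\xi,\xi^2,\dots\}$ with $F(x_k-t_k\beta(x_k))\le F(x_k)-\eta t_k\|\beta(x_k)\|^2$.
  \State Set $x_{k+1}\gets x_k-t_k\beta(x_k)$.
 \Else\Comment{$k\in\Sp$}
  \State Set $\sigma_k\gets\sgn(x_k)$ (FaRSA) or $\sigma_k\gets\sgn(x_k)-\sgn(\beta(x_k))$ (orthant).
  \State Let $g_k$ equal $\nabla f(x_k)+\lambda\sigma_k$ on the support of $\sigma_k$, and zero elsewhere.
  \State Choose $d_k\ne0$, zero off that support, with $D_k:=-g_k^Td_k\ge\cos\theta\,\|g_k\|\|d_k\|$.\label{line:d}
  \State Choose $t_k>0$ by a line search and set $x_{k+1}\gets y_k(t_k)$.\label{line:t}
 \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

We call the iterations in $\Sp$ \emph{reduced-space iterations}, and we call a line search \emph{monotone} if $\psi_k(t_k)\le\psi_k(0)$. The Armijo condition on the path is
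\begin{equation}\label{armijo}
 \psi_k(t)\le\psi_k(0)-\eta tD_k.
\end{equation}
The set of variables blocked by time $t$, and a bound on the slope that is lost with them, are
\[
 \B_k(t):=\{i:[\sigma_k]_i[d_k]_i<0,\ |[x_k]_i|\le t|[d_k]_i|\},\qquad
 \Lambda_k(t):=\sum_{i\in\B_k(t)}[u(x_k)]_i\,|[d_k]_i|.
\]
Here $\Lambda_k$ is a nondecreasing, right-continuous step function with $\Lambda_k(0)=0$. We consider three searches for line~\ref{line:t}.
\begin{enumerate}
\item The \emph{published search}~\cite{CCR} tries $t=1,\xi,\xi^2,\dots$ for as long as $y_k(t)$ has a new zero, and accepts such a point if $\psi_k(t)\le\psi_k(0)$. If it reaches a point without a new zero after at least one rejection, it tests~\eqref{armijo} at the first breakpoint $\alpha_B:=\min\{t:\B_k(t)\neq\emptyset\}$. If no point has been accepted, it finishes with Armijo backtracking.
\item The \emph{Wolfe search}, for a fixed $\bar\eta\in(\eta,1)$, returns any $t>0$ that satisfies~\eqref{armijo} and $(\psi_k)'_+(t)\ge-\bar\eta D_k$.
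\item The \emph{quantile search} computes $\alpha_\Lambda:=\inf\{t:\Lambda_k(t)\ge D_k/4\}\in(0,\infty]$. It tries $t=1$ and then $t=\xi^j\min\{\xi,\alpha_\Lambda\}$ for $j=0,1,\dots$, and returns the first trial that satisfies~\eqref{armijo}.
\end{enumerate}
The quantile search uses only values of $F$, and $\alpha_\Lambda$ is found by sorting the breakpoints.

\section{Complexity Analysis}\label{sec:upper}

The following assumption is in force for this section. It does not include convexity.

\begin{assumption}\label{ass}
The gradient $\nabla f$ is Lipschitz continuous on $\R^n$ with constant $L\ge1$, and $F_*:=\inf F>-\infty$.
\end{assumption}

We abbreviate $r_k:=r(x_k)$, $u_k:=u(x_k)$, and $\Delta_k:=F(x_k)-F_*$, and set $\Gamma:=(1+\max\{\gamma^2,\gamma^{-2}\})^{1/2}$. The first claim of Lemma~\ref{lem:gap} and the test that selects the type of iteration give
\begin{equation}\label{sizes}
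 \|u_k\|\le\|g_k\|\ \text{ and }\ \|r_k\|\le\Gamma\|g_k\|\ \text{ for }k\in\Sp,\qquad
 \|r_k\|\le\Gamma\|\beta(x_k)\|\ \text{ for }k\in\Sbeta.
\end{equation}
For $\nu\in(0,1]$, we say that a step size $t_k$ is \emph{$\nu$-adequate} if it satisfies~\eqref{armijo} and
\begin{equation}\label{adequate}
 \Lambda_k(t_k)+Lt_k\|d_k\|^2\ge\nu D_k.
\end{equation}
Our first lemma shows that the Wolfe and quantile searches return such steps.

\begin{lemma}\label{lem:search}
Let $k\in\Sp$. A Wolfe step exists, and every Wolfe step is $(1-\bar\eta)$-adequate. Moreover,~\eqref{armijo} holds whenever
\begin{equation}\label{safe}
 0<t\le\min\{\alpha_\Lambda,\ D_k/(2L\|d_k\|^2)\}.
\end{equation}
If $\|d_k\|\ge\|g_k\|/L$, then the quantile search returns a $\min\{1/4,\xi/2\}$-adequate step.
\end{lemma}
\begin{proof}
We drop the index $k$. The function $\psi(t)=f(y(t))+\lambda\sigma^Ty(t)$ is continuous and piecewise continuously differentiable. For $i\in\B(t)$ we have $-[g]_i[d]_i=[\sigma]_i[g]_i|[d]_i|\le[u]_i|[d]_i|$. Since $\|y(t)-x\|\le t\|d\|$, it follows that
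\begin{equation}\label{slope}
 \psi'_+(t)=\sum_{i\notin\B(t)}[\nabla f(y(t))+\lambda\sigma]_i[d]_i\le-D+\Lambda(t)+Lt\|d\|^2.
\end{equation}
Thus $\psi(t)+\eta tD$ has a negative right derivative at zero. It tends to infinity with $t$, so it has a minimizer $t>0$, which is a Wolfe step. By~\eqref{slope}, every Wolfe step satisfies~\eqref{adequate} with $\nu=1-\bar\eta$.

Under~\eqref{safe}, integration of~\eqref{slope} gives $\psi(t)-\psi(0)\le-\frac34tD+\frac12Lt^2\|d\|^2\le-\frac12tD$, which implies~\eqref{armijo}. Hence the quantile search terminates, say with step $t$. If $t\ge\xi$, then $Lt\|d\|^2\ge\xi\|g\|\|d\|\ge\xi D$. If $t=\alpha_\Lambda$, then $\Lambda(t)\ge D/4$. Otherwise the trial $t/\xi\le\alpha_\Lambda$ was rejected, so $Lt\|d\|^2>\xi D/2$.
\end{proof}

We next prove the central estimate. Every reduced-space iteration draws a fixed fraction of $\|g_k\|$ from the potential, and any gain in the potential is paid for by a decrease in $F$.

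\begin{lemma}\label{lem:potential}
If $k\in\Sp$ and $t_k$ is $\nu$-adequate, then
\begin{equation}\label{pot-phi}
 \|u_{k+1}\|\le\|u_k\|-\frac{\nu^2\cos^2\theta}{2}\|g_k\|+\frac{2L(\Delta_k-\Delta_{k+1})}{\eta\cos\theta\,\|g_k\|}.
\end{equation}
If $k\in\Sbeta$, then
\begin{equation}\label{pot-beta}
 \|u_{k+1}\|\le\|u_k\|+\frac{L(\Delta_k-\Delta_{k+1})}{\eta\|\beta(x_k)\|}.
\end{equation}
\end{lemma}
\begin{proof}
Suppose that $[x_{k+1}]_i\ne0$, and let $s$ be its sign. Either $[x_k]_i$ has the same sign, or $[x_k]_i=0$ and $s[\nabla f(x_k)]_i+\lambda=-|[\beta(x_k)]_i|$. In both cases $(s[\nabla f(x_k)]_i+\lambda)_+=[u_k]_i$. Hence, in either type of iteration,
\begin{equation}\label{component}
 0\le[u_{k+1}]_i\le[u_k]_i+\big|[\nabla f(x_{k+1})-\nabla f(x_k)]_i\big|\quad\text{for all }i.
\end{equation}
For $k\in\Sbeta$ this yields $\|u_{k+1}\|\le\|u_k\|+Lt_k\|\beta(x_k)\|$, and~\eqref{pot-beta} follows from the acceptance test for $t_k$.

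Now let $k\in\Sp$, and put
\[
 \ell:=Lt_k\|d_k\|,\qquad a:=\nu\cos\theta\,\|g_k\|,\qquad b:=\|[u_k]_{\B_k(t_k)}\|.
\]
The vector $u_{k+1}$ vanishes on $\B_k(t_k)$. From~\eqref{component} and $\|u_k\|\le\|g_k\|$ we therefore get
\[
 \|u_{k+1}\|\le\sqrt{\|u_k\|^2-b^2}+\ell\le\|u_k\|-\frac{b^2}{2\|g_k\|}+\ell.
\]
Since $\Lambda_k(t_k)\le b\|d_k\|$, condition~\eqref{adequate} and line~\ref{line:d} give $b+\ell\ge a$. Hence $b^2\ge(a-\ell)_+^2\ge a^2-2a\ell$, and $a\le\|g_k\|$ leads to
\[
 \|u_{k+1}\|\le\|u_k\|-\frac{a^2}{2\|g_k\|}+2\ell.
\]
Finally,~\eqref{armijo} gives $\Delta_k-\Delta_{k+1}\ge\eta\cos\theta\,\|g_k\|\,\ell/L$, which proves~\eqref{pot-phi}.
\end{proof}

Summing these estimates on a logarithmic scale gives one inequality from which all of our rates follow.

\begin{lemma}\label{lem:count}
Suppose that iterations $0,\dots,K-1$ are performed, with $\nu$-adequate steps in $\Sp$. Let $\epsilon_0\ge\dots\ge\epsilon_{K-1}>0$ satisfy
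\begin{equation}\label{eps}
 \epsilon_k^2\le\|r_k\|\,(\epsilon_k+\|u_k\|)\quad\text{for all }k<K.
\end{equation}
Then
\[
 |\{k\in\Sp:k<K\}|\le\frac{6\Gamma\sec^2\theta}{\nu^2}\log\frac{\epsilon_0+\|u_0\|}{\epsilon_{K-1}}
 +\frac{12\Gamma^2L\sec^3\theta}{\eta\nu^2}\sum_{k=0}^{K-1}\frac{\Delta_k-\Delta_{k+1}}{\epsilon_k^2}.
\]
\end{lemma}
\begin{proof}
Set $\epsilon_K:=\epsilon_{K-1}$ and $W_k:=\epsilon_k+\|u_k\|$. For $k\in\Sp$, relations~\eqref{sizes} and~\eqref{eps} give $\epsilon_k^2\le\Gamma\|g_k\|(\epsilon_k+\Gamma\|g_k\|)$. Thus $\epsilon_k\le2\Gamma\|g_k\|$ and $W_k\le3\Gamma\|g_k\|$. Let $\iota_k$ equal one if $k\in\Sp$ and zero otherwise. By Lemma~\ref{lem:potential},~\eqref{sizes}, and $\|r_k\|W_k\ge\epsilon_k^2$,
\[
 \log\frac{W_{k+1}}{W_k}\le\frac{\|u_{k+1}\|-\|u_k\|}{W_k}
 \le-\frac{\nu^2\cos^2\theta}{6\Gamma}\,\iota_k+\frac{2\Gamma L}{\eta\cos\theta}\cdot\frac{\Delta_k-\Delta_{k+1}}{\epsilon_k^2}.
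\]
Sum over $k<K$ and use $W_K\ge\epsilon_{K-1}$.
\end{proof}

We can now state the general upper bounds. The normalization $\mu\le1\le L$ below reflects the unit step in the definition of $r$, and can be arranged by scaling $F$.

\begin{theorem}\label{thm:upper}
Run either variant of Algorithm~\ref{alg:main} with $\nu$-adequate steps, for instance with the Wolfe search. The following hold with a constant $C$ that depends only on $(\xi,\eta,\gamma,\nu)$.
\begin{enumerate}
\item If $\epsilon>0$, the total number of iterations is at most
\[
 C\Big(\sec^3\theta\,\frac{L\Delta_0}{\epsilon^2}+\sec^2\theta\,\log\Big(1+\frac{\|u_0\|}{\epsilon}\Big)\Big).
\]
\item Let $f$ be convex, and let every iterate be within distance $R\ge\sqrt{\Delta_0}$ of a minimizer. For $0<\varepsilon\le\Delta_0/2$, the number of $k\in\Sp$ with $\Delta_k>\varepsilon$ is at most
\[
 C\Big(\sec^3\theta\,\frac{LR^2}{\varepsilon}+\sec^2\theta\,\log\frac{\Delta_0+R\|u_0\|}{\varepsilon}\Big).
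\]
\item Let $f$ be $\mu$-strongly convex with $\mu\le1$, and set $\kappa:=L/\mu$. For $0<\varepsilon\le\Delta_0/2$, the number of $k\in\Sp$ with $\Delta_k>\varepsilon$ is at most
\[
 C\Big(\kappa\sec^3\theta\,\log\frac{\Delta_0}{\varepsilon}+\sec^2\theta\,\log\Big(1+\frac{\|u_0\|}{\sqrt{\mu\Delta_0}}\Big)\Big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), we have $\|r_k\|>\epsilon$ before termination, so Lemma~\ref{lem:count} with $\epsilon_k=\epsilon$ bounds $|\Sp|$. For $k\in\Sbeta$ and $t\ge0$ we have $F(x_k-t\beta(x_k))\le F(x_k)-(t-\frac12Lt^2)\|\beta(x_k)\|^2$. Hence $t_k\ge\xi/L$, and $\Delta_k-\Delta_{k+1}\ge\eta\xi\epsilon^2/(\Gamma^2L)$ by~\eqref{sizes}. This bounds $|\Sbeta|$.

For (ii) and (iii), consider any $K$ such that iteration $K-1$ is performed and $\Delta_{K-1}>\varepsilon$. In case (ii), take $\epsilon_k=\Delta_k/R$. Lemma~\ref{lem:gap} gives $\Delta_k\le\|r_k\|(R+\|u_k\|)$, and multiplication by $\Delta_k/R^2\le1$ gives~\eqref{eps}. Lemma~\ref{lem:count} then proves (ii), because
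\[
 \sum_{k=0}^{K-1}\frac{\Delta_k-\Delta_{k+1}}{\Delta_k^2}\le\frac1{\Delta_{K-1}}+\sum_{k=0}^{K-2}\Big(\frac1{\Delta_{k+1}}-\frac1{\Delta_k}\Big)\le\frac2\varepsilon.
\]
In case (iii), take $\epsilon_k=\sqrt{\mu\Delta_k/2}$. Lemma~\ref{lem:gap} gives $\Delta_k\le\|r_k\|(\sqrt{2\Delta_k/\mu}+\|u_k\|)$, and multiplication by $\mu/2$ gives~\eqref{eps}. Now apply Lemma~\ref{lem:count} with $\sum_{k<K}(\Delta_k-\Delta_{k+1})/\Delta_k\le1+\log(\Delta_0/\varepsilon)$.
\end{proof}

The proof of part (i) also applies to minimizing $f$ subject to $x\ge0$. One sets $\lambda=0$ and $[r(x)]_i=\min\{[x]_i,[\nabla f(x)]_i\}$. The orthant variant is then two-metric projection with zero tolerance, and the bound is $O(\epsilon^{-2})$ without any rescaling of the direction.

We finish the section with the directions allowed in~\cite{CCR}. With $H_k=\nabla^2f(x_k)$, they are characterized by
\begin{equation}\label{ccr}
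 g_k^Td_k\le-\frac{\|g_k\|^4}{g_k^TH_kg_k}\qquad\text{and}\qquad g_k^Td_k+\tfrac12d_k^TH_kd_k\le0,
\end{equation}
and they include the reduced Newton and Newton-CG directions.

\begin{theorem}\label{thm:newton}
Let $f$ be twice continuously differentiable with $\mu I\preceq\nabla^2f\preceq LI$, where $0<\mu\le1\le L$, and set $\kappa:=L/\mu$. Run Algorithm~\ref{alg:main} with directions satisfying~\eqref{ccr} and with the quantile search. For $0<\varepsilon\le\Delta_0/2$, the number of $k\in\Sp$ with $\Delta_k>\varepsilon$ is at most
\[
 C\Big(\kappa^{5/2}\log\frac{\Delta_0}{\varepsilon}+\kappa\log\Big(1+\frac{\|u_0\|}{\sqrt{\mu\Delta_0}}\Big)\Big),
\]
where $C$ depends only on $(\xi,\eta,\gamma)$. The second term vanishes if $x_0=0$. Each search makes at most $2+\log_{1/\xi}(4\kappa)$ trials.
\end{theorem}
\begin{proof}
The two conditions in~\eqref{ccr} give $D_k\ge\|g_k\|^2/L$ and $D_k\ge\mu\|d_k\|^2/2$. Their product shows that line~\ref{line:d} holds with $\sec\theta=\sqrt{2\kappa}$, and the first one implies $\|d_k\|\ge\|g_k\|/L$. Lemma~\ref{lem:search} and Theorem~\ref{thm:upper}(iii) give the iteration bound. By~\eqref{safe}, any trial $t\le\min\{\alpha_\Lambda,1/(4\kappa)\}$ is accepted, which bounds the number of trials.
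\end{proof}

\section{Worst-Case Examples}\label{sec:lower}

This section shows that the bounds above cannot be improved and that the published search does not achieve them. We describe two devices shared by the examples, then treat arbitrary line searches, and then turn to the published one.

\subsection{Construction details}\label{sec:devices}

Given a strictly convex quadratic $Q$ and a point $x_0\ge0$, we set $f(x):=Q(x)-\lambda\one^Tx$. Then $F\ge Q$, with equality on the nonnegative orthant. We take $\lambda$ so large that $\|\nabla Q\|_\infty\le2\lambda$ on $\{x:Q(x)\le Q(x_0)\}$. At the nonnegative points of this level set,
\begin{equation}\label{rQ}
 [r(x)]_i=\min\{[x]_i,[\nabla Q(x)]_i\}.
\end{equation}
In particular $\beta\le0$, so the iterates of a monotone method remain nonnegative.

We also use, for $\rho\in[0,1)$,
\begin{equation}\label{Hrho}
 H(\rho):=\frac1{1-\rho^2}\begin{pmatrix}1+\rho^2&2\rho\\2\rho&1+\rho^2\end{pmatrix},\qquad
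 \hat d:=\begin{pmatrix}-1\\\rho\end{pmatrix},\qquad \hat g:=\begin{pmatrix}1\\\rho\end{pmatrix}.
\end{equation}
Here $H(\rho)\hat d=-\hat g$, the angle between $\hat d$ and $-\hat g$ is $\vartheta=2\arctan\rho$, and the eigenvalues of $H(\rho)$ are $((1+\sin\vartheta)/\cos\vartheta)^{\pm1}$.

\subsection{Arbitrary line searches}

The first example reproduces the balance in Lemma~\ref{lem:potential}. When the gradient has unit size, moving a unit distance almost along a level set lowers $F$ by only $O(\cos\theta)$. That move can give about $\sec^2\theta$ tiny variables a partial derivative of order $\cos\theta$, and each of them can then block one iteration.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $0<\mu\le1/104$, $0<\cos\theta\le1/400$, and $K\ge1$. There are a LASSO problem with $\mu I\preceq\nabla^2f\preceq\frac32I$, a point $x_0$ with $\|u_0\|\le3$ and $\frac12\le\mu\Delta_0\le1$, and a rule for choosing directions in line~\ref{line:d}, such that either variant of Algorithm~\ref{alg:main}, with $\epsilon=0$ and any monotone line search, satisfies
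\begin{equation}\label{lower}
 k\in\Sp,\qquad \Delta_k\ge\tfrac12\exp(-C\mu k\cos^3\theta)\,\Delta_0,\qquad \|\phi(x_k)\|\ge\sqrt{\mu\Delta_k/2}
\end{equation}
for all $k\le K$.
\end{theorem}
\begin{proof}
Set $h:=100\cos\theta\le1/4$ and
\[
 N:=\lfloor1/(4h^2)\rfloor\ge1/(8h^2),\qquad M:=K+1,\qquad \delta:=(3/4)^M/(MN).
\]
For $p\in\R$, $a\in\R^M$, and $w=(w_{ji})\in\R^{MN}$, define
\[
 Q:=\frac\mu2p^2+\frac12\|a\|^2+\frac12\|w\|^2+\frac1{2\sqrt N}\sum_{j=1}^M\sum_{i=1}^N[a]_jw_{ji}.
\]
The Hessian with respect to $(a,w)$ has its spectrum in $[1/2,3/2]$. We start at $p=1/\mu$, $a=0$, $w=\delta\one$. The variables of problem~\eqref{prob} are $x=(p+A,\,a+A\one,\,w)$, with $A$ so large that the first $M+1$ components of $x$ exceed $\|\nabla Q\|_\infty$ on the initial level set. An accepted step therefore never projects $p$ or $a$, and~\eqref{rQ} gives $\|\phi\|\ge|\mu p|$. We have $F_*=0$, and the claims about $x_0$ follow from $\|w\|\le1$.

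The directions are chosen in rounds $j=1,\dots,M$. Let $Q_j$ be the value of $Q$ when round $j$ begins, and let $\tau_j:=\sqrt{2\mu Q_j}$. We prove by induction that at this moment
\begin{equation}\label{invariant}
 \tau_j\ge(3/4)^{j-1},\quad a\ge0,\quad\|a\|\le4\tau_j,\quad 0\le w\le\delta\one,\quad w_{li}=\delta\ \text{ for }l\ge j.
\end{equation}
This is clear for $j=1$. Fix $j$ and write $\tau=\tau_j$. We will see that every iterate of the round satisfies
\begin{equation}\label{during}
 a\ge0,\qquad\|a\|\le4\tau,\qquad0\le w\le\delta\one,\qquad Q_j/2\le Q\le Q_j.
\end{equation}

\emph{Available directions.} Assume~\eqref{during}. Then $\nabla_wQ\ge0$, so $\beta=0$ and the iteration is in $\Sp$ for both variants. Since $\|w\|\le MN\delta\le\tau$, the terms of $Q$ in $(a,w)$ sum to at most $\frac34\cdot17\tau^2\le\tau^2/(8\mu)$. Hence
\begin{equation}\label{gradients}
 \tau/2\le|\mu p|\le\tau,\qquad\|\nabla_{(a,w)}Q\|\le\tfrac32\sqrt{17}\,\tau\le6.2\,\tau,\qquad\|g_k\|\le7\tau.
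\end{equation}
For a unit vector $e$ in the space of $a$ and the positive components of $w$, let
\[
 d(e):=\Big(-\frac{e^T\nabla_{(a,w)}Q+h\tau}{\mu p},\ e\Big).
\]
Then $g_k^Td(e)=-h\tau$ and $\|d(e)\|\le14$. Since $h/98\ge\cos\theta$, this direction is allowed in line~\ref{line:d}.

\emph{Phase 1.} Let $\hat a$ be $2\tau$ times the $j$th coordinate vector. While $\|a-\hat a\|>\tau$, we use $d(e)$ with $e=((\hat a-a)/\|\hat a-a\|,\,0)$. A step of size $t$ changes $Q$ by at least $-th\tau+t^2/2$. Monotonicity forces $t\le2h\tau<\tau$. Thus $a$ moves a distance $t$ toward $\hat a$ without passing it, and $Q$ drops by at most $th\tau$. The initial distance is at most $6\tau$, so the whole phase lowers $Q$ by at most $6h\tau^2$. If the phase ends, then $[a]_j\ge\tau$ and $\|a\|\le3\tau$.

\emph{Phase 2.} While some $w_{ji}$ is positive, we use $d(e)$ with $e$ the negative of the corresponding coordinate vector. The partial derivative $s:=\partial Q/\partial w_{ji}$ satisfies $s\ge\tau/(2\sqrt N)\ge h\tau$. By convexity, a projected step of size $t$ changes $Q$ by at least
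\[
 t(s-h\tau)-s\min\{t,w_{ji}\}\ge-h\tau\min\{t,w_{ji}\}.
\]
The last minimum is the decrease in $w_{ji}$, so the whole phase lowers $Q$ by at most $h\tau N\delta\le h\tau^2$. Each iteration changes only one component of $w$. Hence the phase lasts at least $N$ iterations.

Throughout the round, $a$ stays on the segment from its initial value to $\hat a$, and
\[
 Q\ge Q_j-7h\tau^2=(1-14\mu h)Q_j\ge\tfrac9{16}Q_j.
\]
This proves~\eqref{during}, one iteration at a time. If the round ends, then $\tau_{j+1}\ge\frac34\tau$ and $\|a\|\le3\tau\le4\tau_{j+1}$, which gives~\eqref{invariant} for $j+1$.

An iteration $k\le K$ belongs to a round $j\le1+k/N\le M$. Consequently,
\[
 \Delta_k\ge(1-14\mu h)^{1+k/N}\Delta_0\ge\tfrac12\exp(-224\mu h^3k)\,\Delta_0.
\]
Finally,~\eqref{gradients} gives $\|\phi(x_k)\|\ge\tau_j/2\ge\sqrt{\mu\Delta_k/2}$.
\end{proof}

Theorem~\ref{thm:lower} matches the leading term in Theorem~\ref{thm:upper}(iii) directly. It also shows that $\Delta_k>\Delta_0/8$ and $\|\phi(x_k)\|>1/8$ for $\Omega(\mu^{-1}\sec^3\theta)$ iterations. With $\epsilon=1/8$, $\varepsilon=\Delta_0/8$, and $R^2=2\Delta_0/\mu$, both $L\Delta_0/\epsilon^2$ and $LR^2/\varepsilon$ are of order $1/\mu$. The leading terms in parts (i) and (ii) are therefore attained as well.

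We next modify $f$ near the iterates so that these directions become exact Newton directions. By a \emph{deterministic} search we mean one that computes $t_k$ from the iterates, the directions, and finitely many values of $f$ and $\nabla f$.

\begin{theorem}\label{thm:newton-lower}
There are absolute constants $C$ and $\kappa_0$ with the following property. For every deterministic monotone line search, every $\kappa\ge\kappa_0$, and every $K\ge1$, there are an instance of~\eqref{prob} with $f\in C^\infty$ and $(2/\kappa)I\preceq\nabla^2f\preceq2I$, and a point $x_0$ with $\|u_0\|\le3$ and $\Delta_0\ge\kappa/8$, such that Algorithm~\ref{alg:main} with $\epsilon=0$ and exact reduced Newton directions satisfies
\[
 k\in\Sp\quad\text{and}\quad\Delta_k\ge\tfrac12\exp(-Ck/\kappa^{5/2})\,\Delta_0\qquad\text{for all }k\le K.
\]
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:lower} with $\mu=4/\kappa$ and $\cos\theta=2\sqrt\mu$. Rescale each direction so that $\|d_k\|=\|g_k\|/\sqrt\mu$, which only reparametrizes the path, and run the given search. The iterates $x_0,\dots,x_K$ are distinct. Indeed, $w$ never increases, it changes in every step of Phase~2, and consecutive steps of Phase~1 strictly approach the same target.

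Let $H_k$ act as $\sqrt\mu\,H(\rho)$ on a plane containing $g_k$ and $d_k$, and as $\sqrt\mu\,I$ on its orthogonal complement. By~\eqref{Hrho}, we can choose $\rho$ and an orthonormal basis of the plane so that $H_kd_k=-g_k$. Since $(1+\sin\theta)/\cos\theta\le\mu^{-1/2}$, we have $\mu I\preceq H_k\preceq I$.

Choose $R_0>0$ so small that the closed balls of radius $R_0$ about the iterates are disjoint, and so that, apart from their centers, they contain neither the minimizer of $F$ nor any point evaluated in the run. Let $\chi_0:\R\to[0,1]$ be smooth, equal to one on $(-\infty,-1]$ and to zero on $[0,\infty)$. For $\zeta\in(0,1)$, set $\chi(z):=\chi_0(\zeta\log(\|z\|/R_0))$ and $\chi(0):=1$. Then $\chi$ is smooth and
\[
 \|z\|\|\nabla\chi(z)\|+\|z\|^2\|\nabla^2\chi(z)\|=O(\zeta)
\]
uniformly in $z$. Define
\[
 \tilde f(x):=f(x)+\tfrac12\sum_{k=0}^K\chi(x-x_k)\,(x-x_k)^T(H_k-\nabla^2Q)(x-x_k).
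\]
At every point, $\nabla^2\tilde f$ is within $O(\zeta)$ of a convex combination of $\nabla^2Q$ and one $H_k$. For small $\zeta$, its spectrum therefore lies in $[\mu/2,2]$.

The values and gradients of $\tilde f$ and $f$ agree at the iterates, at all evaluated points, and at the minimizer. Moreover, $\nabla^2\tilde f(x_k)=H_k$. Since $g_k$ and $d_k$ vanish off the support of $x_k$, the equation $H_kd_k=-g_k$ says that $d_k$ is the reduced Newton direction for $\tilde f$. By induction, the Newton run on $\tilde f$ has the same iterates and the same values $\Delta_k$, and~\eqref{lower} completes the proof.
\end{proof}

In~\cite{CCR}, a nonzero variable with $[g_k]_i=0$ is left out of the Newton system. This does not affect Theorem~\ref{thm:newton-lower}, because every variable moved in the proof of Theorem~\ref{thm:lower} has a nonzero partial derivative.

\subsection{The published line search}

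The published search need not satisfy~\eqref{adequate}. It can be satisfied by the removal of an unimportant variable while the variable that obstructs the step survives. Our last result, proved in Appendix~\ref{app}, shows that this can happen almost $n$ times after every enlargement of the support.

\begin{theorem}\label{thm:n}
Fix $\xi\in(0,1)$, $\eta\in(0,1/2)$, and $\gamma>0$. There are $q\in(0,1)$ and $C\ge1$ such that, for all integers $M,N\ge1$, some LASSO problem with
\[
 n=3M+N,\qquad C^{-1}I\preceq\nabla^2f\preceq CI,\qquad F(0)-F_*\le C
\]
has the following property. FaRSA with the published search, exact Newton directions, $x_0=0$, and $\epsilon\le q^M/C$ performs at least $M(N+1)$ iterations in $\Sadd$.
\end{theorem}

Taking $M$ proportional to $\log(1/\epsilon)$ gives $\Omega(n\log(1/\epsilon))$ iterations whenever $n\ge6M$. On the same problems, Theorem~\ref{thm:newton} and the bound $\|r_k\|\le(2+L)\sqrt{2\Delta_k/\mu}$ show that the quantile search needs $O(\log(1/\epsilon))$ reduced-space iterations.

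\section{Conclusions}

With its published line search, FaRSA can pay a factor $n$ for the iterations that create zeros. A change in the line search alone removes this factor. What remains is one factor $\sec\theta$ beyond the smooth bound, and no monotone search along the projected path avoids it. For Newton directions the resulting order is $\kappa^{5/2}$, compared with $\kappa^2$ without projection and $\kappa$ for a method safeguarded by ISTA steps. This is the worst-case price of dispensing with that safeguard.

Two questions remain open. The functions in Theorem~\ref{thm:newton-lower} satisfy the assumptions of~\cite{CCR}, but their Hessians vary rapidly, and the exponent for Newton directions on quadratics may be smaller than $5/2$. Also, our upper bounds use the full reduced gradient, so they do not cover the smaller index sets that~\cite{CCR} permits.

\appendix
\section{A Slow Instance for the Published Search}\label{app}

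The instance has $M$ blocks of three variables, which become nonzero one block at a time. It also has $N$ small variables, which are released with every block and then removed one by one.

\begin{proof}[Proof of Theorem~\ref{thm:n}]
\textbf{Constants.} Fix $\rho\in(\sqrt\xi,1)$, let $\hat d$ and $\hat g$ be as in~\eqref{Hrho}, and set $v:=(1-\rho^2)/(2\rho)$. For a large integer $m$, define
\[
 s_i:=\xi^{mi},\qquad T_i:=1-\prod_{l=1}^i(1-s_l),\qquad b:=\lim_{i\to\infty}T_i,\qquad c:=(b,v)^T,
\]
with $T_0=0$. Define the $2\times2$ matrix $G$ by $Gc=c+\hat g$ and $G\hat d=-\hat g$. It is symmetric, because
\[
 \hat d^TGc-c^TG\hat d=2\rho v-(1-\rho^2)=0.
\]
As $m\to\infty$, we have $b\to0$ and $G\to H(\rho)$. With $\bar v:=v/G_{22}$, we may thus fix $m$ so that $b<1$, $G\succ0$, $G_{12}\bar v>b$, and $\rho^2(1-\xi^m)>\xi$.

Since $\eta<1/2$, we can fix $P\ge\max\{1,v\}$ such that $\hat c:=(b,v,P)^T$ satisfies $c^TGc+P^2<2(1-\eta)\|\hat c\|^2$. Put $S:=\one^T\hat c$ and $c_0:=\min\{(1-b)\rho,v\}$. Finally, choose $q\in(0,1/10]$ so small that $\alpha:=2q$ and $\omega:=S^2\alpha^2/(1-\alpha^2)$ satisfy
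\begin{equation}\label{constants}
 c^TGc+P^2+\omega<2(1-\eta)\|\hat c\|^2,\qquad 2q\|\hat c\|<\gamma c_0,\qquad(\rho^2-\omega)(1-\xi^m)>\xi.
\end{equation}
None of these constants depends on $M$ or $N$.

\smallskip
\textbf{The instance.} The variables are $z_j=(a_j,p_j)\in\R^2\times\R$ for $1\le j\le M$, and $w\in\R^N$. Pick $\bar T_i\in(T_{i-1},T_i)$ and define
\begin{gather*}
 e_j:=p_j-q^jP-\sum_{l>j}\alpha^{l-j}\one^Tz_l,\qquad
 Q_0:=\sum_{j=1}^M\Big(\tfrac12a_j^TGa_j-q^jc^Ta_j+\tfrac12e_j^2\Big),\\
 Q:=Q_0+\tfrac12\sum_{i=1}^N\Big([w]_i-\delta\big((1-b)\bar T_i+U\big)\Big)^2,\qquad U:=\sum_{j=1}^Mq^{-j}[a_j]_1.
\end{gather*}
We obtain $f$ as in Section~\ref{sec:devices}. The linear part of the map $(a,p)\mapsto(a,e)$ differs from the identity by at most $\sqrt3\alpha/(1-\alpha)<1/2$ in norm. Hence, once $\delta>0$ is small enough, the spectrum of $\nabla^2Q$ lies in a compact subinterval of $(0,\infty)$ that is independent of $M$ and $N$. We record that
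\begin{equation}\label{gradQ}
 \nabla_{z_l}Q_0=(Ga_l-q^lc,\ e_l)+\pi_l\one,\qquad\pi_l:=-\sum_{i<l}\alpha^{l-i}e_i.
\end{equation}

We first follow the algorithm in the variables $(z,\tilde w)$, where $\tilde w:=w/\delta$, in the limit $\delta\to0$. In this limit $\tilde w$ has no effect on the objective, on the norms of $\beta$ and $\phi$, or on the direction in $z$. It only affects the sign tests. All iterates below have $e\le0$, and hence $\pi\ge0$.

Let \emph{state $j$} be the point at which $a_l=q^l(0,\bar v)^T$ and $e_l=0$ for $l<j$, $z_l=0$ for $l\ge j$, and $w=0$. State~1 is the origin. We show that the algorithm passes from state $j$ to state $j+1$ with $N+1$ iterations in $\Sadd$. During this passage, the zero variables $[a_l]_1$ with $l<j$ have partial derivatives of at least $q^l(G_{12}\bar v-b)>0$, so they do not contribute to $\beta$.

\smallskip
\textbf{Step 1: release.} In state $j$, formula~\eqref{gradQ} gives $\phi=0$ and $\nabla_{z_j}Q_0=-q^j\hat c$. For $l>j$ it gives $\nabla_{z_l}Q_0>0$, since $\pi_l\ge\alpha q^{l-1}P=2q^lP$. The iteration is therefore in $\Sbeta$. By the first inequality in~\eqref{constants}, the unit step is accepted. It leads to the point with
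\[
 z_j=q^j\hat c,\qquad[\tilde w]_i=(1-b)\bar T_i,\qquad e_j=0,\qquad e_l=-\alpha^{j-l}q^jS\ \text{ for }l<j.
\]
In particular, $\sum_{l\le j}e_l^2\le\omega q^{2j}$.

\smallskip
\textbf{Step 2: the Newton segment.} The minimizer on the new support has $e_l=0$ for $l\le j$, unchanged $a_l$ for $l<j$, and $a_j=q^jG^{-1}c=q^j(c+\hat d)$. Thus $U=b-1$ and $[\tilde w]_i=(1-b)(\bar T_i-1)$ there. Since $P\ge1$, downward induction on $l$ shows that $p_j,\dots,p_1$ are positive at this point. Fixing some components of $\tilde w$ at zero does not change the other components of the minimizer.

Let $X(T)$, for $0\le T\le b$, be the projection of the point a fraction $T$ of the way to this minimizer. At $X(T)$, the values $e_1,\dots,e_j$ are $1-T$ times those in Step~1, and
\[
 a_j=q^j(c+T\hat d),\qquad Ga_j-q^jc=(1-T)q^j\hat g,\qquad[\tilde w]_i=(1-b)(\bar T_i-T)_+.
\]
By~\eqref{rQ} and~\eqref{gradQ}, the variable $[a_j]_2$ gives $\|\phi\|\ge c_0q^j$, while $\|\beta\|\le\sum_{l>j}q^l\|\hat c\|\le2q^{j+1}\|\hat c\|$. By the second inequality in~\eqref{constants}, an iteration at $X(T)$ is in $\Sp$.

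\smallskip
\textbf{Step 3: blocked iterations.} Suppose that the iterate is $x=X(T_{i-1})$ with $1\le i\le N+1$, and set $\tau:=(1-T_{i-1})q^j$. The variable $[a_j]_1$ reaches zero at the step size
\[
 b_i:=\frac{b-T_{i-1}}{1-T_{i-1}}=1-\prod_{l\ge i}(1-s_l),\qquad\text{where}\quad s_i<b_i<\frac{s_i}{1-\xi^m}<\frac{s_i}{\xi}.
\]
No other component of $z$ reaches zero for $t\le1$. The Newton direction $d$ satisfies $\nabla Q_0^Td\ge-\tau^2(1-\rho^2+\omega)$. For $t\in[s_i/\xi,1]$, the projection raises $[a_j]_1$ by $(t-b_i)\tau$, and the partial derivative in this variable is at least $\tau$. Convexity and the third inequality in~\eqref{constants} give
\[
 Q_0(y(t))-Q_0(x)\ge\tau^2\big(t(\rho^2-\omega)-b_i\big)>0.
\]
Every trial larger than $s_i$ thus has a new zero and is rejected. The trial $s_i$ gives $X(T_i)$ and strictly lowers $Q_0$. If $i\le N$, it also makes $[\tilde w]_i$ zero, so it is accepted. If $i=N+1$, it creates no zero, and the search tests $\alpha_B=b_{N+1}$. This is a fraction of a Newton step on a quadratic, so it satisfies~\eqref{armijo} strictly. The algorithm therefore reaches $X(b)$ after $N+1$ iterations in $\Sadd$.

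\smallskip
\textbf{Step 4: completion.} At $X(b)$ we have $[a_j]_1=0$ and $w=0$. The minimizer on the remaining support is state $j+1$. It has the same signs as $X(b)$, so the unit step is accepted.

\smallskip
\textbf{Positive $\delta$.} On any support, eliminating the free components of $w$ leaves $Q_0$ plus $\delta^2$ times a fixed quadratic. Hence the steps above, written in the variables $(z,\tilde w)$, are continuous in $\delta$ at zero. We used finitely many comparisons, and all were strict. The zeros created by projection and by the step $\alpha_B$ are exact for every $\delta$. So is the arrival at state $j+1$, because $U=0$ and $w=0$ in Step~4. The algorithm therefore makes the same decisions for all small $\delta>0$, and $\max\{\|\beta\|,\|\phi\|\}>c_0q^M/2$ until it reaches state $M+1$. Also, $\|\beta(0)\|\le2q\|\hat c\|$, so strong convexity bounds $F(0)-F_*$ by a constant.

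It remains to check that the run is unchanged when, as in~\cite{CCR}, variables with zero partial derivative are left out of the Newton system. It suffices that every variable moved by our Newton directions has a nonzero partial derivative. For $a_j$ this was shown in Step~2. For a positive $[w]_i$, the partial derivative divided by $\delta$ tends to $-b(1-T)\neq0$. If $j=1$, then $p_1$ does not move. If $j\ge2$, then~\eqref{gradQ} gives $\partial Q/\partial p_j=\pi_j>0$ and
\[
 \partial Q/\partial p_l=e_l\Big(1-\sum_{i=1}^{l-1}\alpha^{2i}\Big)<0\quad\text{for }l<j.
\]
No other variable moves, and the proof is complete.
\end{proof}

\end{document}
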